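# Concentration at the variance scale and relative covariance control for all matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a large discrete model, a linear statistic can fluctuate far below the scale at which standard concentration inequalities apply. We consider weighted bases of an arbitrary rank-$r$ matroid and, more generally, strongly log-concave distributions on $r$-subsets. Up to a factor $O(\log^2 r)$, every linear statistic has exponential tails at the scale of its standard deviation plus its largest change under one exchange. For matroid models on $n$ elements, this has two consequences at every temperature. The covariance changes by a bounded factor in all directions under any parameter perturbation of size $c/\log^3 n$ on this scale. The empirical covariance of $d$ additive features reaches any fixed relative accuracy after $(d+R)\operatorname{polylog}n$ independent samples, where $R$ is the largest leverage of an exchange. Neither term can be dropped in general. Some growing factor in the tail bound is necessary for strongly log-concave distributions. Whether one is necessary for matroids remains open.

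## 1 Introduction

For a continuous log-concave law, the covariance determines the scale of every linear statistic, the size of a harmless exponential tilt, and the accuracy of an empirical covariance. Distributions on matroid bases are log-concave in an algebraic sense, but their standard concentration inequality operates at the square root of the rank. It gives little information about a direction of much smaller variance, and relative error is sensitive to exactly these directions.

Mantis Discovery [14] found the sampling threshold for relative covariance recovery in a fixed finite Gibbs model as the temperature tends to zero. The constants depend on the model, which leaves two questions when a matroid grows. Does the variance of a linear statistic still control its deviations? How many samples then recover the covariance in relative error?

We answer the first question up to logarithmic factors, and the second up to logarithmic factors in a worst-case sense. The only quantity needed beyond the variance is the effect of a single exchange (Theorem 2.1). The same two quantities bound the relative change of the whole covariance matrix under a change of weights (Theorem 3.1). They also give a sample size equal, up to logarithms, to the feature dimension plus the largest exchange leverage (Theorem 4.1). No assumption is made on representability, negative correlation, or the range of the weights.

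**Relation to prior work.** Matroid basis distributions are strongly log-concave [2, 5]. For such distributions, Cryan, Guo, and Mousa [9] proved Gaussian tails at the scale $\sqrt r$ times the largest change under an exchange. Further functional and matrix inequalities appear in [11]. Control at the variance scale is known when the coefficients take two values, because the statistic then has a log-concave mass function [5]. It is also available for strongly Rayleigh measures through zero-free regions [15], but general matroids fail even pairwise negative correlation [12]. We know of no earlier bound at this scale for arbitrary coefficients and arbitrary matroids.

The three theorems are discrete counterparts, with logarithmic losses, of Borell's lemma [4], the self-concordance theorem of Bubeck and Eldan [8], and covariance estimation for log-concave laws [1]. Our main algebraic input is the symbol theorem of Brändén and Huh [5]. We apply it to a truncation of the polynomial of an antiferromagnetic model on a complete graph, whose Lorentzian property appears in [13]. The resulting inequality plays the role of the Brascamp–Lieb inequality [6]. The use of mixtures of Gaussian reweightings is borrowed from stochastic localization [10].

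**Models and relative error.** Let $|E|=n\ge2$ and $r\ge1$. For $v\in\mathbb R^E$, write $v(B)=\sum_{e\in B}v_e$, and let $v^m$ be the coordinatewise power. A distribution $\mu$ on $r$-subsets of $E$ is *strongly log-concave* if its generating polynomial is Lorentzian, as defined in Section 2.1. Its support is then the set of bases of a matroid, and the property is preserved by the tilt $\mu(B)\mapsto\mu(B)e^{\theta(B)}$ [5]. The main example is a *matroid model*

$$p_\theta(B)\propto e^{\theta(B)}\quad(B\text{ a basis}),\qquad C_\theta=\operatorname{Cov}_{p_\theta}(\mathbf 1_B).$$

A pair $(e,f)$ is an *exchange at* a basis $B$ if $e\in B$, $f\notin B$, and $B-e+f$ is a basis. Put

$$\operatorname{osc}(v)=\max_{(e,f)}|v_e-v_f|,\qquad \|v\|_\mu^2=\operatorname{Var}_\mu v(B)+\operatorname{osc}(v)^2, \tag{1}$$

where the maximum is over exchanges at all bases, and is zero if there are none. We write $\|v\|_\theta$ when $\mu=p_\theta$, and $\bar v(B)=v(B)-\mathbb Ev(B)$.

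Following [14], the relative error of $M$ against a covariance $\Sigma$ is $\mathcal E(M,\Sigma)=\|\Sigma^{-1/2}M\Sigma^{-1/2}-I\|_{\rm op}$, computed on the range of $\Sigma$. The letters $c$ and $K$ denote positive universal constants that may change between occurrences.

## 2 How far can a linear statistic deviate?

**Theorem 2.1.** *Let $\mu$ be strongly log-concave on $r$-subsets, and let $\|v\|_\mu>0$. Then*

$$\log\mathbb E_\mu e^{t\bar v(B)}\le 2t^2\|v\|_\mu^2\qquad\text{for }|t|\le\frac{c}{\|v\|_\mu\log^2(2r)}. \tag{2}$$

In particular, $|\bar v(B)|$ exceeds $x\|v\|_\mu\log^2(2r)$ with probability at most $Ke^{-cx}$.

The proof first multiplies $\mu$ by a pair interaction for which an exact variance inequality holds. This interaction constrains all the power sums $v^m(B)$, and it is removed in two steps. The first bounds the typical size of the higher power sums using the variance of $v(B)$. The second transfers tail bounds from higher powers to lower ones.

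### 2.1 A pair interaction

We use two results of Brändén and Huh.

(L1) A homogeneous polynomial of degree $k\ge2$ with nonnegative coefficients is Lorentzian if and only if its support is M-convex and each partial derivative of order $k-2$ has a Hessian with at most one positive eigenvalue [5, Theorem 2.25]. Linear forms with nonnegative coefficients are Lorentzian. The integer points of a box that have a prescribed coordinate sum form an M-convex set.

(L2) Let $\mathcal T$ be a linear map from multiaffine polynomials in $(\zeta_e)_{e\in E}$ to polynomials in variables $z$. Suppose that, for a fixed integer $k$, each $\mathcal T(\zeta^S)$ is zero or homogeneous of degree $|S|+k$. If the symbol $\sum_{S\subseteq E}\mathcal T(\zeta^S)y^{E\setminus S}$ is Lorentzian, then $\mathcal T$ preserves the Lorentzian property [5, Theorem 3.2].

For $u\in(-1,1)^E$, call a probability distribution $\nu$ a *$u$-reweighting* of $\mu$ if, for some $\theta\in\mathbb R^E$,

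$$\nu(B)\propto\mu(B)\,e^{\theta(B)}\prod_{\{e,f\}\subseteq B}(1-u_eu_f).$$

The product is over pairs of distinct elements. Since $\sum_{m\ge1}u^m(B)^2/m=-\sum_{e,f\in B}\log(1-u_eu_f)$, every distribution of the form

$$\nu(B)\propto\mu(B)\exp\Big(-\frac12\sum_{m\ge1}\frac{(u^m(B)-b_m)^2}{m}\Big),\qquad \sum_m\frac{b_m^2}{m}<\infty, \tag{3}$$

is a $u$-reweighting.

**Lemma 2.2.** *Let $\nu$ be a $u$-reweighting of a strongly log-concave distribution. Expand at $a=0$ the function*

$$F_B(a)=\frac{\prod_{e\in B}(1-au_e)^{-1}}{\mathbb E_{B'\sim\nu}\prod_{e\in B'}(1-au_e)^{-1}}=1+\sum_{m\ge1}F_m(B)a^m .$$

*Then*

$$1\ge\operatorname{Var}_\nu u(B)=\mathbb E_\nu F_1^2\ge\mathbb E_\nu F_2^2\ge\mathbb E_\nu F_3^2\ge\cdots. \tag{4}$$

*Proof.* Choose $a_0=0$ and $a_1,\dots,a_k\in(-1,1)$. Introduce variables $y_e$ with labels $u_e$ and variables $z_j$ with labels $a_j$. Given a monomial with exponent $\beta$, list its factors with multiplicity. Let $w_\beta>0$ be the product of $1-ab$ over all unordered pairs of positions in the list, where $a$ and $b$ are their labels. Set

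$$P(y,z)=\sum_\beta w_\beta\frac{(y,z)^\beta}{\beta!},$$

summing over monomials of degree $n-r+2$ that are squarefree in $y$.

The support of $P$ is M-convex. Consider a nonzero derivative $\partial^\beta P$ of order $n-r$. For variables $i,j$ with labels $a,b$, we have $w_{\beta+i+j}=w_\beta\phi_i\phi_j(1-ab)$ with $\phi_i,\phi_j>0$. This matrix has at most one positive eigenvalue. The Hessian of $\partial^\beta P$ is obtained from it by discarding the variables $y_e$ that occur in $\beta$ and replacing the diagonal entries of the remaining $y_e$ by zero. Neither operation increases the number of positive eigenvalues. Hence $P$ is Lorentzian by (L1).

Let $\mathcal T(\zeta^S)$ be the coefficient of $y^{E\setminus S}$ in $P$. This map changes degrees by $2-r$ and has symbol $P$, so (L2) applies. For $|B|=r$, the quadratic $\mathcal T(\zeta^B)$ has Hessian entries

$$(1-a_ia_j)\prod_{e\notin B}(1-a_iu_e)(1-a_ju_e)\prod_{\{e,f\}\subseteq E\setminus B}(1-u_eu_f).$$

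Up to a constant, the last product equals

$$\prod_{\{e,f\}\subseteq B}(1-u_eu_f)\ \prod_{e\in B}\ \prod_{f\in E\setminus\{e\}}(1-u_eu_f)^{-1}.$$

A suitable tilt of $\mu$, multiplied by this quantity, is therefore proportional to $\nu$. Apply $\mathcal T$ to the generating polynomial of that tilt. Note that $\prod_{e\notin B}(1-au_e)$ is $F_B(a)$ times a positive function of $a$ alone. It follows that the matrix

$$\big((1-a_ia_j)\,\mathbb E_\nu[F_B(a_i)F_B(a_j)]\big)_{0\le i,j\le k}$$

has at most one positive eigenvalue.

Row zero consists of ones, so the Schur complement of the $(0,0)$ entry is negative semidefinite. As the points were arbitrary,

$$(1-ab)\,\mathbb E_\nu[F_B(a)F_B(b)]-1$$

is a negative semidefinite kernel on $(-1,1)$. Apply the same $m$th divided difference in both variables and let its nodes tend to zero. For $m\ge1$, this shows that the coefficient of $a^mb^m$ is nonpositive. That coefficient is $\mathbb E_\nu F_m^2-\mathbb E_\nu F_{m-1}^2$, with $F_0=1$. Finally, $F_1(B)=u(B)-\mathbb E_\nu u(B)$. □

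### 2.2 Removing the interaction

In the next two lemmas, $\mu$ is strongly log-concave and $|v_e|\le1$ for all $e$. Put

$$\sigma^2=\operatorname{Var}_\mu v(B),\qquad J=\lceil\log_2(2r)\rceil,\qquad T=K_0J^{5/3}\sqrt{1+\sigma^2},$$

where $K_0\ge2$ is a sufficiently large universal constant.

**Lemma 2.3.** *There is a basis $B_0$ such that, with $D_m(B)=v^m(B)-v^m(B_0)$, the event*

$$\mathcal A=\{|D_m|\le mT^m\text{ for all }m\ge1\}$$

*has $\mu(\mathcal A)\ge1/2$.*

*Proof.* Let $B,B'$ be independent with law $\mu$. For $0\le s\le1/2$, set $u=sv$ and

$$\Delta_m=u^m(B)-u^m(B'),\qquad \Xi=\sum_{m\ge1}\frac{\Delta_m^2}{m},\qquad Z(s)=\mathbb Ee^{-\Xi/4},\qquad W=\frac1J\sum_{m\le J}\Delta_m^2 .$$

Then $Z(0)=1$ and $W\le\Xi$. Since $|\Delta_m|\le2rs^m$, we have $\sum_{m>J}\Delta_m^2\le2s^2$. Differentiation gives

$$-Z'(s)=\frac1{2s}\mathbb E\Big[e^{-\Xi/4}\sum_{m\ge1}\Delta_m^2\Big]\le\frac{J}{2s}\mathbb E[e^{-\Xi/4}W]+s. \tag{5}$$

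Let $\Pi$ be the law on pairs with density $e^{-\Xi/4}/Z(s)$ relative to $\mu\otimes\mu$. The matrix $H_{ef}=-\log(1-u_eu_f)$ is positive semidefinite, and $\Xi=(\mathbf 1_B-\mathbf 1_{B'})^\top H(\mathbf 1_B-\mathbf 1_{B'})$. If $\xi$ is a centered Gaussian vector with covariance $H/2$, then

$$e^{-\Xi/4}=\mathbb E_\xi[\omega_\xi(B)\omega_\xi(B')],\qquad \omega_\xi(B)=\exp\big(\xi(B)-\tfrac12\mathbf 1_B^\top H\mathbf 1_B\big).$$

Thus $\Pi$ is a mixture of laws $\nu\otimes\nu$, each $\nu$ being a $u$-reweighting of $\mu$.

Fix one such $\nu$, and put $Q=\sum_{m=1}^J\big(F_m(B)^2+F_m(B')^2\big)$. By (4),

$$\mathbb E_{\nu\otimes\nu}Q\le2J\operatorname{Var}_\nu u(B)=J\,\mathbb E_{\nu\otimes\nu}\Delta_1^2. \tag{6}$$

Logarithmic differentiation in $a$ gives

$$\sum_{m\ge1}\Delta_ma^m=\frac{a\,\partial_aF_B(a)}{F_B(a)}-\frac{a\,\partial_aF_{B'}(a)}{F_{B'}(a)} .$$

Work modulo $a^{J+1}$, with norms taken on coefficient vectors, so that $\|fg\|_q\le\|f\|_q\|g\|_1$ for $q=1,2$. If $Q\le1/(4J)$, then $\|F_B-1\|_1\le1/2$, and the geometric series gives $\|1/F_B\|_1\le2$. Also $\|a\,\partial_aF_B\|_2\le J\|F_B-1\|_2$. The same bounds hold for $B'$, so $JW\le8J^2Q$. If $Q>1/(4J)$, then $8JQ>1$. In both cases,

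$$\min(W,1)\le8JQ.$$

Average this inequality and (6) over the mixture, and multiply by $Z(s)$. The result is

$$\mathbb E[e^{-\Xi/4}\min(W,1)]\le8J^2\,\mathbb E[e^{-\Xi/4}\Delta_1^2]\le16J^2s^2\sigma^2.$$

Now $W\le\min(W,1)^{3/4}(1+\Xi)$, and $(1+\Xi)^4e^{-\Xi/4}$ is bounded. Hölder's inequality yields $\mathbb E[e^{-\Xi/4}W]\le K(Js\sigma)^{3/2}$. Integrating (5), we obtain

$$1-Z(s)\le KJ^{5/2}(s\sigma)^{3/2}+s^2/2.$$

At $s=1/T$, the right side is at most $1/10$ if $K_0$ is large. Some value $B'=B_0$ therefore satisfies $\mathbb E_B[1-e^{-\Xi/4}]\le1/10$. Since $1-e^{-1/4}>1/5$, the event $\Xi\le1$ has probability at least $1/2$. On this event, $|D_m|\le\sqrt m\,T^m$ for every $m$. □

**Lemma 2.4.** *For every $x\ge1$, we have $\mu(|D_1|>x^2T)\le Ke^{-cx}$.*

*Proof.* Call an index $m$ *large* for $B$ if $|D_m(B)|>x^2m^2T^m$. Only finitely many indices are large, since $|D_m|\le2r$. Let $\mathcal L_m$ be the event that $m$ is the last large index. It suffices to prove $\mu(\mathcal L_m)\le Ke^{-cxm}$ and sum over $m$.

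Fix $m$. Put $\rho=3xmT^m$ and $u=v^m/\rho$, and define

$$\omega(B)=\exp\Big(-\frac12\sum_{k\ge2}\frac{D_{km}(B)^2}{k\rho^{2k}}\Big)\le1 .$$

On $\mathcal A\cup\mathcal L_m$, every $k\ge2$ satisfies

$$|D_{km}|\le x^2k^2m^2T^{km}\le k^23^{-k}\rho^k.$$

As $\sum_{k\ge2}k^39^{-k}<1$, we have $\omega\ge1/2$ on this event. The probability distribution $\mu'\propto\omega\mu$ therefore satisfies $\mu'(\mathcal A)\ge1/4$ and $\mu'(\mathcal L_m)\ge\mu(\mathcal L_m)/2$.

Let $V=D_m(B)/\rho+G$, where $B\sim\mu'$ and $G$ is an independent standard Gaussian. Its density is proportional to

$$h(y)=\mathbb E_\mu\big[\omega(B)\,e^{-(D_m(B)/\rho-y)^2/2}\big].$$

Weighting $\mu$ by the integrand gives a distribution $\nu_y$ of the form (3). By (4),

$$(\log h)''(y)=\operatorname{Var}_{\nu_y}u(B)-1\le0.$$

Hence $V$ is log-concave.

On $\mathcal A$ we have $|D_m|/\rho\le1/3$, so $\mathbb P(|V|\le2)\ge1/8$. The density of $V$ is thus at least $1/32$ at some point of $[-2,2]$. It is at most $1/64$ somewhere within distance $64$ on each side of that point. Log-concavity now gives $\mathbb P(|V|\ge t)\le Ke^{-ct}$ for all $t\ge0$.

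On $\mathcal L_m$ we have $|D_m|/\rho>xm/3$, and $G$ has the sign of $D_m$ with probability $1/2$. Therefore

$$\mu(\mathcal L_m)\le4\,\mathbb P(|V|\ge xm/3)\le Ke^{-cxm}. \qquad\square$$

*Proof of Theorem 2.1.* Two distinct elements in one connected component of the support matroid lie in a common circuit, so they form an exchange at some basis. Adding a constant to $v$ on a component changes neither $\bar v(B)$ nor $\operatorname{osc}(v)$. After such shifts and a rescaling, we may assume $|v_e|\le\operatorname{osc}(v)=1$.

Lemma 2.4 gives $\mathbb E|D_1|^{12}\le KT^{12}$, and hence $\mathbb E|\bar v|^{12}\le KT^{12}$. By Hölder's inequality,

$$\mathbb E|\bar v|^3\le(\mathbb E\bar v^2)^{9/10}(\mathbb E\bar v^{12})^{1/10}\le K\sigma^{9/5}T^{6/5}\le KJ^2\|v\|_\mu^3. \tag{7}$$

This bound also applies to every tilt $\mu_t\propto\mu e^{tv}$. Let $g(t)=\|v\|_{\mu_t}$. The derivative of $g^2$ is the third central moment under $\mu_t$, so $|(1/g)'|\le KJ^2$. Consequently $g(t)\le2g(0)$ for $|t|\le1/(2KJ^2g(0))$. On this interval, the left side of (2) has second derivative at most $4g(0)^2$. Its value and first derivative vanish at zero, which proves (2). □

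The logarithmic factor cannot be replaced by a constant in this generality.

**Proposition 2.5.** *The ratio $\mathbb E_\mu|\bar v(B)|^3/\|v\|_\mu^3$ is unbounded over strongly log-concave distributions $\mu$ and vectors $v$.*

Appendix A constructs linear statistics with vanishing oscillation whose limit is a mixture of two widely separated Gaussians.

## 3 Stability of the covariance

The usual bound for bounded features, as in [3], compares $C_{\theta+v}$ with $C_\theta$ within the factor $e^{r\operatorname{osc}(v)}$. The next theorem replaces the exponent by the intrinsic size (1) of the perturbation, up to logarithms.

**Theorem 3.1.** *There is a universal $K_1\ge1$ such that the following holds for every matroid on $n$ elements and all $\theta,v\in\mathbb R^E$. If $\Lambda=K_1\log^3(2n)$ and $\varepsilon=\Lambda\|v\|_\theta\le1$, then*

$$e^{-\varepsilon}C_\theta\preceq C_{\theta+v}\preceq e^{\varepsilon}C_\theta. \tag{8}$$

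The comparison includes directions of arbitrarily small variance. A relative approximation computed at $\theta$ can therefore be reused throughout this neighborhood. Integrating (8) along the segment also shows that $\mathrm{KL}(p_\theta\|p_{\theta+v})$ is within the factors $e^{\pm\varepsilon}$ of $\frac12v^\top C_\theta v$.

Both parts of (1) are needed. For two parallel elements with weights $1$ and $q\to0$, doubling $q$ nearly doubles the covariance, although the perturbation has vanishing variance. For the other part, take $n=4k$ and $|S|=2k$, and give equal weight to the $2k$-subsets with $|B\cap S|\le k$. These are the bases of a laminar matroid, and $(k-|B\cap S|)/\sqrt k$ has a half-normal limit. The perturbation $\mathbf 1_S/\sqrt k$ has vanishing oscillation but changes the limiting variance.

The proof uses convexity to combine Theorem 2.1 with the following coarse comparison.

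**Lemma 3.2.** *For every matroid model and every $v$, we have $C_{\theta+v}\preceq n^8e^{\operatorname{osc}(v)}C_\theta$.*

*Proof.* For any bases $B_0$ and $B$, there is a bijection from $B_0\setminus B$ to $B\setminus B_0$ whose pairs are exchanges at $B_0$ [7]. In particular, a basis with no improving exchange maximizes $\theta(B)$.

Fix $S\subseteq E$ for which $|B\cap S|$ is not constant. An exchange *crosses* $S$ if exactly one of its elements lies in $S$. Let $\gamma_S(\theta)\ge0$ be the gap between the two largest entries of the list

$$\big(\max\{\theta(B):|B\cap S|=k\}\big)_k,$$

indexed by the attainable counts $k$. Let $B_0$ maximize $\theta(B)$. For a basis $B$ with a different count, the bijection writes $\theta(B_0)-\theta(B)$ as a sum of nonnegative exchange losses, at least one of which crosses $S$. Hence

$$\gamma_S(\theta)=\min\{\theta_e-\theta_f:(e,f)\text{ is an exchange at }B_0\text{ crossing }S\}. \tag{9}$$

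The function $\gamma_S$ is continuous and agrees at each point with one of these finitely many linear forms. It follows that

$$|\gamma_S(\theta+v)-\gamma_S(\theta)|\le\operatorname{osc}(v). \tag{10}$$

Now take any basis $B$. Let $\eta$ be the largest gain from an exchange at $B$, or zero if no gain is positive. Then $B$ is optimal for $\theta+\eta\mathbf 1_B$. This has two consequences, in which we write $\gamma=\gamma_S(\theta)$.

First, (9) at $\theta+\eta\mathbf 1_B$ and (10) supply a crossing exchange at $B$ with $\theta_e-\theta_f+\eta\le\gamma+\eta$. The resulting neighbor $B'$ has

$$p_\theta(B')\ge e^{-\gamma}p_\theta(B). \tag{11}$$

Second, suppose $|B\cap S|\ne|B_0\cap S|$. Then $\gamma_S$ vanishes somewhere on the segment from $\theta$ to $\theta+\eta\mathbf 1_B$, so $\eta\ge\gamma$ by (10). If $\gamma>0$, such a basis has a neighbor that is at least $e^\gamma$ times as likely. Each basis has at most $n^2/4$ neighbors, so these bases have total probability at most $n^2e^{-\gamma}$. Thus

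$$\operatorname{Var}_\theta|B\cap S|\le n^4e^{-\gamma}, \tag{12}$$

which is also true when $\gamma=0$.

Given $w\in\mathbb R^E$ with $w(B)$ nonconstant, write $w$ as a constant vector plus $\sum_j\lambda_j\mathbf 1_{S_j}$. Here $\lambda_j>0$, and the $S_j$ are fewer than $n$ nested superlevel sets. Put

$$m_\theta=\max_j\lambda_j^2e^{-\gamma_{S_j}(\theta)},$$

omitting sets with constant count. The triangle inequality and (12) give $\operatorname{Var}_\theta w(B)\le n^6m_\theta$.

An exchange crossing $S_j$ changes $w(B)$ by at least $\lambda_j$. For a maximizing $j$, choose for each $B$ the neighbor in (11). Then

$$m_\theta\le2\sum_Be^{-\gamma_{S_j}(\theta)}p_\theta(B)\big(\bar w(B)^2+\bar w(B')^2\big)\le2\Big(1+\frac{n^2}4\Big)\operatorname{Var}_\theta w(B)\le n^2\operatorname{Var}_\the w(B).$$

Finally, $m_{\theta+v}\le e^{\operatorname{osc}(v)}m_\theta$ by (10). Combining the three bounds proves the lemma. □

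*Proof of Theorem 3.1.* We may assume $\|v\|_\theta>0$. Fix $w$ with $w(B)$ nonconstant, and put

$$\kappa(t)=\log\mathbb E_\theta e^{t\bar v(B)},\qquad \psi(t)=\log\operatorname{Var}_{\theta+tv}w(B)+2\kappa(t).$$

The pairwise formula for the variance gives

$$e^{\psi(t)}=\frac12\sum_{B,B'}p_\theta(B)p_\theta(B')\,(w(B)-w(B'))^2\,e^{t(\bar v(B)+\bar v(B'))}.$$

Hence $\psi$ is convex.

Take $t_0=c/(\|v\|_\theta\log^2(2n))$ with $c$ small. Then $t_0\operatorname{osc}(v)\le1$, and $\kappa(\pm t_0)\le1$ by Theorem 2.1. Lemma 3.2 gives $\psi(\pm t_0)-\psi(0)\le8\log n+3$. By convexity, $|\psi'(0)|\le(8\log n+3)/t_0$. Since $\kappa'(0)=0$, a sufficiently large $K_1$ ensures

$$\Big|\frac{d}{dt}\Big|_{t=0}\log\operatorname{Var}_{\theta+tv}w(B)\Big|\le\frac\Lambda2\|v\|_\theta. \tag{13}$$

This holds at every $\theta$. Taking $w=v$ shows that $1/\|v\|_{\theta+tv}$ has derivative at most $\Lambda/4$ in absolute value. Its initial value is at least $\Lambda$, so $\|v\|_{\theta+tv}\le2\|v\|_\theta$ for $0\le t\le1$. Integrating (13) along the segment proves (8). □

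## 4 Independent samples from a growing model

Give each element a feature vector $x_e$, and let $x_B=\sum_{e\in B}x_e$. Let $\Sigma=\operatorname{Cov}_{p_\theta}(x_B)$ have rank $d\ge1$, so that $d<n$. Define the largest *exchange leverage*

$$R=\max_{(e,f)}\,(x_e-x_f)^\top\Sigma^{-1}(x_e-x_f),$$

where the maximum is over exchanges and the inverse is taken on the range of $\Sigma$. Let $\widehat\Sigma$ be the empirical covariance of $N$ independent copies of $x_B$, centered at their mean and with divisor $N$.

**Theorem 4.1.** *There is a universal $K_2$ such that the following holds for every matroid model, all features, and all $\epsilon,\delta\in(0,1)$. If*

$$N\ge K_2\,\frac{d+R}{\epsilon^2}\,\log^{10}\frac{2n}{\epsilon\delta}, \tag{14}$$

*then $\mathcal E(\widehat\Sigma,\Sigma)\le\epsilon$ with probability at least $1-\delta$.*

Bounding the leverage of every configuration, as in [14, Proposition 2.2], gives $r^2R$ in place of $d+R$. Using [9] in the argument below gives $d+rR$.

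*Proof.* Write $\ell=\log(2n/(\epsilon\delta))$ and $Y=\Sigma^{-1/2}(x_B-\mathbb Ex_B)$. For a uniformly random orthonormal basis $o_1,\dots,o_d$ of the range of $\Sigma$, concentration on the sphere and a union bound give, with positive probability,

$$\langle o_j,\Sigma^{-1/2}(x_e-x_f)\rangle^2\le KR\ell/d$$

for all $j$ and all exchanges. Fix such a basis. Each coordinate $Y_j=\langle o_j,Y\rangle$ equals $\bar v^{(j)}(B)$ for a vector with $\|v^{(j)}\|_\theta^2\le1+KR\ell/d$. Put $L=\Lambda(1+KR\ell/d)^{1/2}$, so that $dL^2\le K(d+R)\ell^7$.

By Theorem 3.1, the covariance of $Y$ is at most $3I$ along the segments from $\theta$ to $\theta\pm v^{(j)}/L$. Integration shows that, at either endpoint, the mean of $Y$ has norm at most $3/L\le3$. It also shows that $\log\mathbb E_\theta e^{\pm Y_j/L}\le3/2$. Thus

$$\mathbb E_\theta\big[|Y|^2e^{|Y_j|/L}\big]\le Kd.$$

Set $\rho=\epsilon^2N/(96\ell)$. If $|Y|^2>\rho$, then some $|Y_j|$ exceeds $\sqrt{\rho/d}$. Therefore

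$$\beta:=\mathbb E\big[|Y|^2\mathbf 1\{|Y|^2>\rho\}\big]\le Kd^2\exp\Big(-\sqrt{\rho/(dL^2)}\Big)\le Kd^2e^{-c\sqrt{K_2}\,\ell}.$$

For large $K_2$, we have $\rho\ge1$ and $\beta\le\epsilon^2\delta/(192\ell)$. The probability that some sample has $|Y|^2>\rho$ is then at most $N\beta/\rho\le\delta/2$.

The vector $\widetilde Y=(1,Y)\mathbf 1\{|Y|^2\le\rho\}$ has $|\widetilde Y|^2\le2\rho$ and

$$(1-\epsilon/2)I\preceq(1-2\beta)I\preceq\mathbb E\widetilde Y\widetilde Y^\top\preceq I.$$

Apply the matrix Chernoff inequality [16, Corollary 5.2] with relative deviation $\epsilon/2$. The empirical second moment of $\widetilde Y$ lies between $(1-\epsilon)I$ and $(1+\epsilon)I$, except with probability at most

$$2(d+1)\exp\Big(-\frac{N\epsilon^2}{48\rho}\Big)=2(d+1)e^{-2\ell}\le\frac\delta2 .$$

When no sample is truncated, the Schur complement of the first entry of this empirical matrix is $\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}$. Schur complements preserve the semidefinite order, so it satisfies the same bounds. □

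The term $d$ is always necessary, because $\widehat\Sigma$ has rank less than $N$. For a fixed matroid with fixed features, the exchange vectors $x_e-x_f$ span the range of $\Sigma$. Then $R$ is comparable to the reciprocal of the smallest nonzero eigenvalue, and (14) recovers the low-temperature threshold of [14]. The term $R$ is also necessary in the following non-asymptotic sense.

**Proposition 4.2.** *For every model with $R\ge4$, there is a second matroid model with the same set of exchange vectors and covariance $\Sigma\preceq\Sigma'\preceq2\Sigma$ that has the following property. If an estimator based on $N$ independent feature vectors has relative error at most $1/4$ with probability at least $2/3$ under each of the two models, then $N\ge R/3$.*

*Proof.* Let the exchange vector $z$ attain $R$. Add a rank-one component whose two elements have features $0$ and $z$, the second being chosen with probability $q=1/R$. Then $\Sigma'=\Sigma+q(1-q)zz^\top\preceq2\Sigma$.

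In the direction $\Sigma^{-1}z$, the two variances are $R$ and $(2-q)R\ge7R/4$. No estimate is within relative error $1/4$ of both. The two laws of the sample must therefore have total variation distance at least $1/3$, and this distance is at most $Nq$. □

## 5 Discussion

Above the scale of one exchange, a linear statistic of a random matroid basis obeys the tail bound of a continuous log-concave variable, up to logarithms. This makes the covariance a usable unit of length at every temperature. It controls how far the parameters can move before the Hessian changes. Together with the exchange leverage, it also bounds the number of samples needed for relative recovery.

The logarithmic exponents have not been optimized. Proposition 2.5 rules out a universal constant in Theorem 2.1, but its examples are not matroid models, so the logarithms may be removable for matroids. Theorems 3.1 and 4.1 use product weights through Lemma 3.2 and are not claimed for all strongly log-concave distributions. Proposition 4.2 concerns a pair of models. For an individual model, an exchange of negligible probability can make $R$ much larger than the sample size actually required.

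## A Proof that a constant does not suffice

For $|a|<1$, let $\Phi(a)=(a^m/\sqrt m)_{m\ge1}\in\ell_2$, so that $e^{-\langle\Phi(a),\Phi(b)\rangle}=1-ab$. Fix $u\in(0,1)$ and $\lambda>0$, and set

$$h(y)=e^{-|y|^2/2}\big(1+\lambda e^{\langle y,\Phi(u)\rangle}\big).$$

For fixed $y$, the kernel $h(y+\Phi(a)+\Phi(b))$ is a positive diagonal rescaling of

$$(1-ab)\Big(1+\frac{\lambda'}{(1-au)(1-bu)}\Big)=g(a)+g(b)-ab-\frac{\lambda'(1-u^2)\,ab}{(1-au)(1-bu)},$$

where $\lambda'=\lambda e^{\langle y,\Phi(u)\rangle}$ and $g(a)=(1+\lambda')/2+\lambda'au/(1-au)$. On any finite set of points, the right side is negative semidefinite on vectors with sum zero. The kernel thus has at most one positive eigenvalue.

Fix $k\ge1$ and $0<\eta<1/k$. Take disjoint blocks $E_0,\dots,E_k$ of size $2N$. Give each subset $B$ of size $(k+1)N$ the weight $h(y(B))$, where

$$y(B)=\sum_{j=0}^k\big(|B\cap E_j|-N\big)\Phi(j\eta).$$

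Every Hessian in (L1) is a matrix of values of the kernel above with its diagonal replaced by zero. The resulting distribution is therefore strongly log-concave.

We have $\Phi(0)=0$, and $\Phi(\eta),\dots,\Phi(k\eta)$ generate a lattice of rank $k$. As $N\to\infty$, the ratios $\binom{2N}{N+z}/\binom{2N}{N}$ tend to one and are bounded by one. By dominated convergence, $y(B)$ converges with all moments to the law proportional to $h$ on this lattice.

Now let $\eta\to0$. The lattice generators tend to zero. Divided differences of $\Phi$ show that their span tends to the span of the first $k$ coordinates. By convergence of Riemann sums, the lattice law converges with all moments to a mixture of $\mathcal N(0,I_k)$ and $\mathcal N(\chi,I_k)$, where $\chi=(u^m/\sqrt m)_{m\le k}$.

The quantity $|\chi|^2=\sum_{m\le k}u^{2m}/m$ can be made arbitrarily large. Choose $\lambda$ so that the second component has probability $q=|\chi|^{-2}$. For $e\in E_j$, let $v_e=\langle\chi,\Phi(j\eta)\rangle/|\chi|$. Then $\operatorname{osc}(v)\to0$, and $v(B)$ differs from $\langle\chi,y(B)\rangle/|\chi|$ by a constant. In the iterated limit, its variance is $2-q$ and its third central moment is $|\chi|(1-q)(1-2q)$. Letting $|\chi|\to\infty$ proves Proposition 2.5. □
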